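# Robust Output-Feedback MRAC with Finite Bandwidth Needs Unbounded Memory Under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how much memory a model reference adaptive controller needs when the plant switches and only its output and active subsystem are measured. The objective is robust tracking: under bounded square-integrable sensor noise, the states stay uniformly bounded and the tracking error is square integrable. Controllers are deterministic and of finite bandwidth, that is, locally Lipschitz uniformly in time, with continuous resets triggered by switches or a timer. Under arbitrary switching, no such controller of finite order meets the objective, even for a stable, minimum-phase, second-order plant with two minimal subsystems and one unknown parameter. For that plant, an order growing like $\log t$ is necessary and sufficient. For compact families with $q$ parameters, under detectability and a minimum-phase matching condition with known feedforward gain, order $O(\log^q t)$ suffices without excitation, and the exponent $q$ is optimal. Under the matching condition, finite order suffices if the switching rate has a known bound and every subsystem is observable. Neither of these two conditions can be dropped.

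## I. INTRODUCTION

A plant that moves among several operating regimes is often modeled as a switched linear system. When its subsystems are uncertain, an adaptive controller must carry information from one activation to the next. This work asks whether a fixed number of states can hold that information.

With state feedback, it can. Switched model reference adaptive control (MRAC) with one parameter estimate per subsystem is developed in [1], [2]. Patel, Basu Roy and Bhasin [3] add finite memory stacks that preserve filter states while a subsystem is inactive. They use a common reference model and known input matrices, and need no dwell time.

Less is known for output feedback, which is studied in [4], [5]. Liu and Buss [5] prove that, under slow switching, the signals are bounded and the tracking error is small in the mean-square sense. One difficulty is that each switch creates an unknown transient in the usual filters. The observer in [6] treats these transients as additional unknowns. For time-invariant plants, by contrast, a fixed set of filters gives a square-integrable error that tends to zero [7].

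The main result below shows that the robust form of this classical guarantee has no finite-order counterpart under arbitrary switching. The obstruction is already present in

$$\dot y=-y+u\pm\eta,\qquad \dot\eta=-(4+\theta)\eta+u,\qquad\theta\in[0,1],\tag{1}$$

where the sign is the measured switching signal and $\eta$ is not measured. The contributions, with robust tracking and finite bandwidth as in Definitions 1 and 2, are:

- **Impossibility.** Every finite-bandwidth controller of finite order, or of order $o(\log t)$, fails to track robustly for almost every plant (1). For a family with $q\ge2$ parameters, the same holds at order $o((\log t/\log\log t)^q)$ (Theorem 2).
- **A design with growing memory.** For compact $q$-parameter families satisfying matching and detectability assumptions, $O(\log^q t)$ states give robust and asymptotic tracking under arbitrary switching (Theorem 1(a)).
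- **A design with finite memory.** Under the matching assumption, a finite memory stack suffices if the switching rate has a known bound and each subsystem is observable (Theorem 1(b)). With one unobservable subsystem, the logarithmic lower bound can hold under every dwell time (Theorem 2).

Both designs allow several inputs and any relative degree, and need no excitation. As in [3], the feedforward gain is known, so they do not cover every plant considered in [4], [5].

Memory lower bounds are known for streaming regression [8], deterministic prediction with expert advice [9], and exact recursive minimization of nonpolynomial losses [10]. Those results concern passive learners. A controller may probe the plant and need not identify it, and to my knowledge no earlier bound covers this problem. The proof uses the Borsuk–Ulam theorem against continuous encodings, as in [11], and signs of polynomials as an odd family, as in [12]. The designs borrow the augmented error and swapping arguments [7], [13], algebraic state reconstruction [14], and Taylor expansion in the parameters [15].

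***Notations:*** $|\cdot|$ is the Euclidean norm. $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are signal norms on $[0,\infty)$, and an extra subscript $t$ restricts them to $[0,t]$. Also $\|v\|_*=\|v\|_2+\|v\|_\infty$. The zero-state response of $W(s)$ to $u$ is $W[u]$, and $S^P$ is the unit sphere of $\mathbf R^{P+1}$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

Consider

$$\dot x=A_{\sigma(t)}(\theta)x+B(\theta)u,\qquad y=C(\theta)x,\qquad \bar y=y+v,\tag{2}$$

where $x\in\mathbf R^n$ and $u,y\in\mathbf R^m$. The matrices are affine in the unknown $\theta\in\Theta\subset\mathbf R^q$, and the noise $v$ is continuous. The controller measures $\bar y$ and $\sigma(t)\in\{1,\dots,M\}$.

Let $\Sigma$ be the set of right-continuous switching signals with finitely many switches in each bounded interval. Let $\Sigma_\nu$, $\nu\geq1$, contain those with at most $\nu$ switches in each interval of unit length. Matrices $F_i$ are *uniformly stable over* $\Sigma'\subset\Sigma$ if the transition matrix of $F_\sigma$ decays exponentially, with constants independent of $\sigma\in\Sigma'$ and of the initial time.

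The common reference model is

$$\dot x_m=A_mx_m+B_mr,\qquad y_m=C_mx_m,\qquad x_m(0)=0,$$

where $r$ is piecewise continuous and $A_m$ is Hurwitz. Its $m\times m$ transfer matrix $W_m(s)$ is invertible, and $W_m^{-1}$ has no poles in $\operatorname{Re}s\ge0$. The tracking error is $e=y-y_m$.

***Assumption 1*** (matching over $\Sigma'$): For each $\theta\in\Theta$ there are matrices $K_i$ such that $\bar A_i=A_i+BK_i$ are uniformly stable over $\Sigma'$, and the zero-state response of $(\bar A_\sigma,B,C)$ equals that of $W_m$ for every $\sigma\in\Sigma'$.

This is an output version of the matching condition in [3]. It implies that $B$ has a left inverse $B^+$.

***Assumption 2*** (detectability): For each $\theta\in\Theta$ there are matrices $L_i$ such that $A_i-L_iC$ are uniformly stable over $\Sigma$.

***Remark 1:*** For the normal form $\dot y=A_{1i}y+A_{2i}\eta+u$, $\dot\eta=A_{3i}y+A_{4i}\eta$, with $W_m=I/(s+1)$, both assumptions hold whenever the zero dynamics $A_{4i}$ are uniformly stable over $\Sigma$. The gains are chosen to make the matrices block triangular, with diagonal blocks $-I$ and $A_{4i}$.

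### B. Preliminary Definitions

***Definition 1:*** A *finite-bandwidth controller of order* $N(t)$ has the form

$$\dot z=f(t,z,\bar y,r),\qquad u=h(t,z,\bar y,r),\qquad z(t)\in\mathbf R^{N(t)},$$

with fixed $z(0)$ and the following properties.

1. $N$ is nondecreasing, and new coordinates start at zero.
2. On each ball $|(z,\bar y,r)|\le R$, the maps $f,h$ are bounded and Lipschitz with a constant depending only on $R$. They are measurable in $t$.
3. The state may be reset to a continuous function of $(z(t^-),\bar y(t))$ at each switch. It may also be so reset when the time since the last switch, or since the start, is a multiple of a fixed $\tau>0$.
4. Subject to these conditions, all maps may depend on $t$ and on the entire past of $\sigma$.

The controller has *finite order* if $N$ is bounded. No estimator structure is imposed. Relays, gains that grow without bound and state-triggered jumps are excluded.

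### C. Control Objective

***Definition 2:*** A controller *tracks robustly* for $\theta$ over $\Sigma'$ if, for every $R$, there is $c$ such that

$$\sup_{t\ge0}\big(|x(t)|+|z(t)|\big)\le c\qquad\text{and}\qquad e\in L_2$$

whenever $\sigma\in\Sigma'$ and $|x(0)|,\|r\|_\infty,\|v\|_*\le R$.

Through Section III, $c$ denotes constants that may depend on $\theta$, $R$, $\Sigma'$ and the design, but not on time or on the particular signals. Estimates refer to the maximal interval of existence.

### D. Adaptive Control Law

The first layer filters will produce a vector $X(t)$. Let $\mathfrak I_i(t)$ be the indicator of $\sigma(t)=i$. Set

$$u=r+Z\hat\phi,\qquad Z=I_m\otimes[\mathfrak I_1X^T,\dots,\mathfrak I_MX^T],\qquad \dot\mu=-\lambda\mu+|X|,\tag{3}$$

where $\lambda>0$ is small enough that $|e^{A_mt}|\le ce^{-2\lambda t}$. All controller states start at zero. Two properties of $X$ are needed:

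$$|X(t)|\le c(1+\|x\|_{\infty,t}),\tag{4}$$

$$|x(t)-\Xi X(t)|\le\gamma(t)(1+\mu(t)),\qquad\|\gamma\|_2\le c.\tag{5}$$

Here $\Xi$ is an unknown constant matrix with square-summable entries. Vectors of growing length are padded with zeros.

### E. First Layer Filters

**1) Arbitrary switching.** Let $\Theta$ be compact and let Assumption 2 hold. Fix $\theta_0\in\Theta$ and its gains $L_i$, and write $F_i(\theta)=A_i(\theta)-L_iC(\theta)$. By Gronwall's inequality there are $\varrho,\lambda_1>0$ such that the transition matrix of $F_\sigma(\theta_0+\varrho\zeta)$ satisfies

$$|\Phi(t,s;\zeta)|\le ce^{-\lambda_1(t-s)}\qquad\text{for }\zeta\in\mathbf C^q,\ \max_j|\zeta_j|\le1.\tag{6}$$

Cover $\Theta$ by finitely many of the balls $|\theta-\theta_0|<\varrho/2$, and take $2\lambda\le\lambda_1$ for each. For each ball, propagate a polynomial $X(t,\zeta)=\sum_{|\alpha|\le D(t)}X_\alpha(t)\zeta^\alpha$, with $X_\alpha\in\mathbf R^n$, by

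$$\partial_tX=\Pi_{D(t)}\big[F_\sigma(\theta_0+\varrho\zeta)X+B(\theta_0+\varrho\zeta)u+L_\sigma\bar y\big].\tag{7}$$

Here $D(t)=\lfloor\log_2(t+2)\rfloor$, and $\Pi_D$ deletes terms of total degree above $D$. The vector $X(t)$ lists the coefficients for all balls. Its length is $O(\log^qt)$.

***Lemma 1:*** *If $\Theta$ is compact and Assumptions 1 and 2 hold over $\Sigma$, the filters (7) satisfy (4) and (5).*

**Proof:** The norm of the coefficients of a polynomial is its $L_2$ norm on the torus $|\zeta_j|=1$. While $D$ is constant, the unforced solution of (7) is $\Pi_D[\Phi(t,s;\zeta)X(s,\zeta)]$, so it obeys the bound (6). On $[s,t]$, the degree changes at most $1+\log_2(1+t-s)$ times. The transition operator of (7) is therefore bounded by $ce^{-\lambda_1(t-s)/2}$.

For the true plant, $u=B^+(\dot x-A_\sigma x)$. Hence $X-B(\theta_0+\varrho\zeta)B^+x$ obeys the same linear equation, with a forcing term bounded by $c(|x|+|v|)$. This gives (4).

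Choose a ball in which $\theta=\theta_0+\varrho\zeta_*$ with $|\zeta_*|\le1/2$, and define $\Xi X(t)=X(t,\zeta_*)$. Since $\sum_{|\alpha|=k}|\zeta_*^\alpha|^2\le4^{-k}$, the entries of $\Xi$ are square summable. The term deleted in (7) is homogeneous of degree $D+1$. Its value at $\zeta_*$ is thus at most $c2^{-D-1}|X|\le c|X|/(t+2)$. Comparing (7) with (2),

$$|x-\Xi X|\le ce^{-2\lambda t}+c\int_0^te^{-2\lambda(t-s)}\Big(|v(s)|+\frac{|X(s)|}{s+2}\Big)ds.$$

The contribution of $X$ is at most $c\mu(t)/(t+2)$, because $e^{-\lambda(t-s)}(t+2)/(s+2)\le c$. This gives (5). ∎

**2) Bounded switching rate.** Let $\sigma\in\Sigma_\nu$ and $\tau=1/\nu$. Starting from its left end, divide each interval on which $\sigma$ is constant into *full cells* of length $\tau$ and at most one *short cell*. A short cell ends at a switch, so at most $\nu$ short cells are consecutive.

Let $\mathcal I$ denote integration from the start of the current cell. The filter state is $J=(\mathcal I^lu,\mathcal I^l\bar y)_{l=1}^{2n}$. A memory stack holds the final value of $J$ for the latest completed full cell, and for the $k\le\nu$ short cells completed since. Let $\tau_1,\dots,\tau_k$ be the lengths of these short cells, and $\tau_{k+1}$ the age of the current cell.

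The vector $X$ has one block for each sequence of at most $\nu+2$ subsystem indices. Only the block indexed by the subsystems of the stored cells and the current cell is nonzero. It lists all products of an entry of a stored or current $J$ with a monomial $\tau_1^{\alpha_1}\cdots\tau_{k+1}^{\alpha_{k+1}}$, $0\le\alpha_j<n$. Until the first full cell is completed, $X=0$.

***Lemma 2:*** *Let Assumption 1 hold over $\Sigma'\subset\Sigma_\nu$, and let every $(C,A_i)$ be observable. Then this $X$ satisfies (4) and (5).*

**Proof:** Bound (4) follows by integrating $u=B^+(\dot x-A_\sigma x)$ over each cell.

For (5), choose $L_i$ so that $F=A_i-L_iC$ is nilpotent. In a cell of subsystem $i$ starting at $t_0$,

$$x(t)=\sum_{j=0}^{n-1}F^j\Big[\frac{(t-t_0)^j}{j!}x(t_0)+\mathcal I^{j+1}(Bu+L_iy)\Big].\tag{8}$$

Apply $\mathcal I^lC$ for $l=1,\dots,n$, and evaluate at the end of a full cell. This expresses $\sum_j\frac{\tau^{j+l}}{(j+l)!}CF^jx(t_0)$ linearly in the first $2n$ integrals of $u$ and $y$. The matrix $[\tau^{j+l}/(j+l)!]$ is invertible, since a polynomial of degree below $n$ whose first $n$ moments vanish is zero.

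As $(C,F)$ is observable, $x(t_0)$ and then $x(t_0+\tau)$ are linear in those integrals, with coefficients depending only on the subsystem. Applying (8) in the subsequent cells gives $x=\Xi X$ when $X$ is formed from $y$. Using $\bar y$ instead causes an error of at most $c\int_{\max(0,t-3)}^t|v|$, whose $L_2$ norm is at most $c$. Finally, the first full cell is completed by time $2$. Before then $u=r$, so $|x|\le c$. ∎

### F. Second Layer Filters and Parameter Estimation Design

Define

$$\dot\Omega=A_m\Omega+B_mZ,\qquad\dot x_u=A_mx_u+B_mu,\qquad Z_f=C_m\Omega.\tag{9}$$

The prediction error and the estimation law are

$$e_p=\bar y-C_mx_u+Z_f\hat\phi,\qquad\dot{\hat\phi}=-\frac{Z_f^Te_p}{1+\mu^2}.\tag{10}$$

With either first layer, this controller satisfies Definition 1. In particular, the linear maps in (7) are bounded independently of $D$.

## III. STABILITY ANALYSIS

***Theorem 1.*** *In each of the following cases, the controller (3), (9), (10) tracks robustly over $\Sigma'$ for every $\theta\in\Theta$. Moreover, for the signals in Definition 2, $\|e\|_2\le c$ and $e(t)\to0$.*

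*(a) $\Sigma'=\Sigma$, $\Theta$ is compact, Assumptions 1 and 2 hold, and the filters (7) are used. The order is $O(\log^qt)$.*

*(b) $\Sigma'\subset\Sigma_\nu$, Assumption 1 holds over $\Sigma'$, every subsystem is observable, and the memory stack is used. The order is finite, and the controller depends only on $n,m,M,\nu$ and the reference model.*

**Proof:** Lemmas 1 and 2 supply (4) and (5). Let $\phi$ be the constant square-summable vector with $Z\phi=K_\sigma\Xi X$, and put $\tilde\phi=\hat\phi-\phi$. By Assumption 1, $y=W_m[u-K_\sigma x]+y_0$, where the free response $y_0$ decays exponentially.

*Step 1: The estimator.* Substitution in (10) gives

$$e_p=Z_f\tilde\phi+w_0,\qquad w_0=v+y_0-W_m[K_\sigma(x-\Xi X)].$$

For $s\le t$, $1+\mu(s)\le e^{\lambda(t-s)}(1+\mu(t))$. Together with (5) and Young's inequality, this gives $\|w_0/(1+\mu)\|_2\le c$. For $V=|\tilde\phi|^2$,

$$\dot V=-\frac{2e_p^T(e_p-w_0)}{1+\mu^2}\le\frac{|w_0|^2-|e_p|^2}{1+\mu^2}.$$

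Thus $|\hat\phi|\le c$, and $\beta=|e_p|/\sqrt{1+\mu^2}$ satisfies $\|\beta\|_2\le c$.

*Step 2: The tracking error.* The signal $x_s=x_u-x_m-\Omega\hat\phi$ satisfies

$$\dot x_s=A_mx_s-\Omega\dot{\hat\phi},\qquad e=e_p-v+C_mx_s.$$

Since $|\Omega|\le c\mu$, we have $|\Omega\dot{\hat\phi}|\le c|e_p|$. Therefore

$$\|e\|_{2,t}\le c(1+\|e_p\|_{2,t}).\tag{11}$$

*Step 3: The plant state.* Put $\tilde u=u-r-K_\sigma x$. Then $W_m[\tilde u]=e-y_0$, and $\|\tilde u\|_{\infty,t}\le c(1+\|x\|_{\infty,t})$ by (4).

Choose $j$ so that $(s+1)^{-j}W_m^{-1}$ is strictly proper. For $k>0$, write $U_k=(k/(s+k))^j=1-sQ_k$. The impulse response of $Q_k$ has $L_1$ norm $j/k$. The signal $x_1=x-BQ_k[\tilde u]$ obeys

$$\dot x_1=\bar A_\sigma x_1+\bar A_\sigma BQ_k[\tilde u]+Br+B(U_kW_m^{-1})[e-y_0].$$

A stable, strictly proper filter maps $L_2$ boundedly into $L_\infty$. Hence

$$\|x\|_{\infty,t}\le\frac ck(1+\|x\|_{\infty,t})+c_k(1+\|e\|_{2,t}),$$

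with $c$ independent of $k$. Taking $k$ large gives $\|x\|_{\infty,t}\le c(1+\|e\|_{2,t})$.

*Step 4: Conclusion.* By (4), $\mu\le c(1+\|x\|_{\infty,t})$. Step 3 and (11) now give

$$\|x\|_{\infty,t}^2\le c+c\int_0^t\beta(s)^2(1+\|x\|_{\infty,s}^2)\,ds.$$

Gronwall's inequality bounds $x$, and hence $X$, $u$ and all controller states. The solution is therefore global. Since $\mu$ is bounded, $\|e_p\|_2\le c$, and (11) gives $\|e\|_2\le c$. Since $\dot e$ is bounded, $e\to0$. ∎

***Remark 2:*** If the full state is measured with noise in $L_2\cap L_\infty$, the measurement itself satisfies (4) and (5). Finite order then suffices under arbitrary switching.

## IV. MEMORY LOWER BOUND

Take $W_m=1/(s+1)$, $\Theta=[0,1]^q$, and subsystems labeled by pairs $(b,p)$:

$$\dot y=-y+u+b\eta,\qquad\dot\eta=-a\eta+u,\qquad a=4+p^T\theta.\tag{12}$$

Three families are used. In the table, $\mathbf e_j$ are the coordinate vectors and $\tau_d\ge1$ is any fixed integer.

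| Family | Subsystems $(b,p)$ | Switching class | $\Gamma(t)$ |
|---|---|---|---|
| $\mathcal P_1$ ($q=1$), which is (1) | $(1,1)$, $(-1,1)$ | $\Sigma$ | $\log t$ |
| $\mathcal P_q$ ($q\ge2$) | $b=\pm1$, $p\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_q\}$ | $\Sigma$ | $(\log t/\log\log t)^q$ |
| $\mathcal P_0$ ($q=1$) | $(0,1)$, $(1,0)$ | dwell time $\ge\tau_d$ | $\log t$ |

In all cases $3\le a\le5$. Assumptions 1 and 2 hold over $\Sigma$, with $K_i=[0,-b]$, $L_i=0$ and the common Lyapunov function $y^2+\eta^2$. Every subsystem with $b\ne0$ is controllable and observable.

An *experiment* is a closed-loop run with $x(0)=0$, a piecewise constant reference with $|r|\le1$, and $\sigma$ in the listed class.

***Theorem 2.*** *Fix one of these families and a finite-bandwidth controller with*

$$\liminf_{t\to\infty}N(t)/\Gamma(t)=0.\tag{13}$$

*(a) For Lebesgue-almost every $\theta$, the controller does not track robustly over the listed switching class.*

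*(b) For every $\delta>0$, there is a dense set of $\theta$ for which some experiment with $\|v\|_*\le\delta$ has an unbounded state or has $e\notin L_2$.*

Part (b) shows that the impossibility does not depend on the uniformity required in Definition 2.

The proof hides $\eta$ from the output while the reference loads it with a value near $\pm\varepsilon$. The sign depends on $\theta$. Two opposite references leave the controller in the same state. For each $\theta$, the reference is chosen to load the sign for which the controller is less prepared. When $\eta$ is revealed, the controller makes an error and learns nothing about $\theta$, so the procedure can be repeated.

### A. Test References

Put $\psi(P)=P$ if $q=1$, and $\psi(P)=P^{1/q}\log P$ if $q\ge2$.

***Lemma 3:*** *For each $\ell\in(0,1)$ there is $c_\ell$ with the following property. For every integer $P\ge2$ there are $\varepsilon\in(0,1]$, an integer $T\ge\tau_d$, a piecewise constant schedule $p(t)$ on $[0,T)$, and a continuous odd map $\xi\mapsto r_\xi$ from $S^P$ into a finite-dimensional space of step functions, such that $|r_\xi|\le1$ and*

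$$g_\xi(\theta)=\int_0^T\exp\Big(-\int_t^Ta\Big)r_\xi(t)\,dt$$

*satisfies*

$$\int_\Theta(|g_\xi|-\varepsilon)^2d\theta\le\varepsilon^2\ell^2,\qquad e^{-3T}\le\varepsilon\ell,\qquad T+\frac1\varepsilon\le e^{c_\ell\psi(P)}.\tag{14}$$

*If $q=1$, the schedule is $p\equiv1$.*

**Proof:** In this proof $c$ depends only on $q$. Let $\omega(\theta)=(1-e^{-4-\theta})/(4+\theta)$ if $q=1$, and $\omega=1$ otherwise. Put $d=\lceil P^{1/q}\rceil$. Choose $P+1$ distinct monomials in $\theta$ of degree at most $d$ in each variable, and let $\pi_\xi$ be their combination with coefficients $\xi$. Define

$$\Psi_\xi=\operatorname{sgn}(\pi_\xi)/\omega.$$

This function is bounded by $c$ and has variation at most $cd$ along each coordinate line.

For $\kappa\in(0,1]$, substitute

$$\chi_j=e^{-\kappa\theta_j}=\frac{1+e^{-\kappa}}2+\frac{1-e^{-\kappa}}2\cos\varphi_j.$$

Then $|d\theta_j/d\varphi_j|\le1$, and $\Psi_\xi$ is even and periodic in each $\varphi_j$. The map $\xi\mapsto\Psi_\xi$ is odd. It is continuous into $L_2(d\varphi)$ by dominated convergence, since a nonzero polynomial vanishes only on a null set. The variation bound gives

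$$\int|\Psi_\xi(\varphi+s\mathbf e_j)-\Psi_\xi(\varphi)|^2d\varphi\le c\,d\,s,\qquad s\geq0.$$

Apply Parseval's identity and average over $s\in[0,2/D]$, where $D$ is a positive integer. The average of $2(1-\cos k_js)$ is at least $1$ when $|k_j|>D$. Hence the Fourier partial sum $G_\xi$ over $\max_j|k_j|\le D$ has squared error at most $cd/D$, uniformly in $\kappa$. With $D=\lceil cd/\ell^2\rceil$,

$$\int_\Theta(\omega|G_\xi|-1)^2d\theta\le\ell^2.\tag{15}$$

Each $\cos k\varphi_j$ is a Chebyshev polynomial in $\cos\varphi_j$, whose coefficients have absolute sum at most $3^k$. Therefore

$$G_\xi=\sum_{\alpha\in\{0,\dots,D\}^q}G_{\xi,\alpha}\chi^\alpha,\qquad|G_{\xi,\alpha}|\le(c/\kappa)^{qD},$$

with coefficients continuous and odd in $\xi$. It remains to arrange that $g_\xi=\varepsilon\omega G_\xi$.

If $q=1$, take $\kappa=1$ and set $r_\xi=\varepsilon e^{4k}G_{\xi,k}$ on $[T-k-1,T-k)$ for $0\le k\le D$.

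If $q\ge2$, take $\kappa=(D+1)^{-q}$. List the multi-indices as $\alpha_0=0,\alpha_1,\dots$, so that consecutive ones differ by some $\pm\mathbf e_j$. On $[T-(2k+1)\kappa,T-2k\kappa)$, set

$$p=0,\qquad r_\xi=\frac{4\varepsilon e^{8k\kappa}}{1-e^{-4\kappa}}G_{\xi,\alpha_k}.$$

In the gap between the intervals numbered $k+1$ and $k$, set $p=\alpha_{k+1}-\alpha_k$. At earlier times set $p=0$. For $t$ in the $k$th interval, $\int_t^Ta=4(T-t)+\kappa\alpha_k^T\theta$, which gives the required identity.

In both cases $r_\xi=0$ elsewhere. Taking $\varepsilon=(\kappa/c)^{qD+1}$ with $c$ large ensures $|r_\xi|\le1$. Let $T$ be the least integer with $T\ge\max(D+2,\tau_d)$ and $e^{-3T}\le\varepsilon\ell$. Then (14) follows from (15) and $D\le cP^{1/q}/\ell^2$. ∎

### B. Errors That Carry No Information

*Truncating* the controller at $R$ means composing $f$ and $h$ with the radial projection of $(z,\bar y)$ onto the ball of radius $R$. For $|r|\le1$, the truncated maps are globally bounded and Lipschitz, with some constant $\Lambda\ge1$. Solutions are then global and unique.

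A *record* is the restriction of $(\sigma,r,\bar y)$ from an experiment to an interval $[0,t_0]$. For $\mathcal P_0$, any switch before $t_0$ must precede it by at least $\tau_d$. A record determines $z$ and $u$. For each $\theta$, it thus determines the noise $\bar y-y$ with which that plant would produce it. Extend this noise beyond $t_0$ by $\dot v=-v$, and call the result $v_\theta^0$. It is continuous in $\theta$ in the norm $\|\cdot\|_*$.

***Lemma 4:*** *Assume (13). Fix a record on which $|(z,\bar y)|\le R$, and let $\delta_0>0$. There is a measurable $S:\Theta\to[0,\infty]$ with $\int_\Theta S\le\delta_0$ and the following property. For each $\theta$, the record extends to an experiment of the controller truncated at $R$, with noise $v_\theta$, such that*

$$\bar y-y_m\notin L_2,\qquad\|v_\theta-v^0_\theta\|_*^2\le S(\theta).$$

**Proof:** Here $c$ may depend on $R,\Lambda,\tau,q$, but not on $\ell,P,\theta$.

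*Step 1: A virtual loop.* After $t_0$, connect the controller to

$$\dot{\bar y}=-\bar y+u+w,$$

where $|w|\le\Lambda+2$ is chosen below. Drive (12) with the resulting $u$ and define $v=\bar y-y$. This is an experiment for $\theta$. With $\bar e=\bar y-y_m$,

$$\dot v=-v+w-b\eta,\qquad\dot{\bar e}=-\bar e+u+w-r.\tag{16}$$

The signals $\eta,\dot\eta,\bar e$ are bounded by $c$. The difference $\eta_1=\eta-\bar e$ obeys an equation that does not contain $u$:

$$\dot\eta_1=-a\eta_1+(1-a)\bar e+r-w.\tag{17}$$

Time is divided into *rounds*. The switching signal is the same for all $\theta$, and so is $(z,\bar y,y_m)$ at the end of each round.

*Step 2: One round for $\mathcal P_q$, $q\ge1$.* Fix $\ell\le\ell_1$, where $\ell_1<\min(1,\tau)$ is specified below. Suppose that $P\ge N(t)+2$ throughout the round. Apply Lemma 3, put $E=\varepsilon^2\ell^3/12$, and measure time from the start of the round.

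On $[0,T)$, use $w=0$ and the schedule $p(t)$. Let $b$ alternate through complete cycles $+1,-1$, with a half-period $\tau_c$ so small that $T\tau_c^2\le\ell E$. Consider the responses to all the references $r_\xi$.

***Case 1:*** Some $r_\xi$ gives $\int_0^T\bar e^2\ge E$. Use that reference for every $\theta$, end the round at $T$, and put $H=0$.

***Case 2:*** Every $r_\xi$ gives $\int_0^T\bar e^2<E$. The map $\xi\mapsto(z,\bar y,y_m)(T^-)$ is continuous and has at most $P$ components. The Borsuk–Ulam theorem [16] states that every continuous map $S^P\to\mathbf R^P$ takes equal values at some pair $\xi,-\xi$. Fix such a $\xi$. The references $r_\xi$ and $-r_\xi$ lead to the same state of the virtual loop.

At $T$, switch to a subsystem with $b=1$ and set $r=0$. Compare the two continuations $w=\pm\varepsilon$. There is no reset in $(T,T+\ell_1]$. By Gronwall's inequality, their values of $(z,\bar y)$ differ by at most $c\varepsilon(t-T)$. Hence

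$$\frac d{dt}(\bar e_+-\bar e_-)\ge2\varepsilon-c\varepsilon(t-T)\ge\varepsilon\quad\text{on }[T,T+\ell_1],\tag{18}$$

provided $\ell_1$ is small enough in terms of $\Lambda$. It follows that

$$\int_T^{T+\ell}(\bar e_+^2+\bar e_-^2)\ge\frac{\varepsilon^2\ell^3}6=2E.$$

Choose a sign $\varsigma$ and $\ell'\in(0,\ell]$ such that $w=\varsigma\varepsilon$ gives $\int_T^{T+\ell'}\bar e^2=E$. Use this continuation and end the round at $T+\ell'$.

For the plant $\theta$, use the reference $\varsigma r_\xi$ on $[0,T)$ if $g_\xi(\theta)\ge0$, and $-\varsigma r_\xi$ otherwise. The final state of the virtual loop is independent of $\theta$. The reference contributes $\varsigma|g_\xi(\theta)|$ to $\eta_1(T)$.

Now solve (17) up to $t\in[T,T+\ell']$. The initial value contributes at most $ce^{-3T}\le c\varepsilon\ell$. The term in $\bar e$ contributes at most $c\sqrt{2E}\le c\varepsilon\ell$. The term $w$ contributes at most $\varepsilon\ell$. The decay factor from $T$ to $t$ lies in $[1-5\ell,1]$. Therefore

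$$|\eta_1(t)-\varsigma\varepsilon|\le\big||g_\xi(\theta)|-\varepsilon\big|+c\varepsilon\ell.\tag{19}$$

Also $\int_T^{T+\ell'}|\bar e|\le\sqrt{\ell E}\le\varepsilon\ell^2$. Since $\eta=\eta_1+\bar e$,

$$\int_T^{T+\ell'}|w-\eta|\le H(\theta):=\ell\big||g_\xi(\theta)|-\varepsilon\big|+c\varepsilon\ell^2.$$

By (14), $\int_\Theta H^2\le c\varepsilon^2\ell^4$. In both cases, with $E'=E$,

$$\int_{\rm round}\bar e^2\ge E'\quad\text{for every }\theta,\qquad\int_\Theta H^2\le c\ell E'.\tag{20}$$

*Step 3: One round for $\mathcal P_0$.* Use the subsystem $(0,1)$ on $[0,T)$, with no alternation. Case 1 and the choice of $\xi$ in Case 2 are unchanged.

In Case 2, activate $(1,0)$ on $[T,T+\tau_d)$ with $r=0$, and generate $w$ by

$$\dot w=-4w+u,\qquad w(T)=\bar e(T)\pm\varepsilon.$$

In this case $|\bar e|\le1$ somewhere in $[0,T]$. So (16) gives $|\bar e(T)|\le\Lambda+1$, and $|w|\le\Lambda+2$. The two signals $w$ differ by $2\varepsilon$, up to an error $c\varepsilon(t-T)$. Thus (18) still holds for small $\ell_1$, and one sign $\varsigma$ gives error energy at least $E'=\varepsilon^2\ell_1^3/12$.

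Choose the references as before. Then $w-\eta=(\varsigma\varepsilon-\eta_1(T))e^{-4(t-T)}$. By (19) at $t=T$,

$$\int_T^{T+\tau_d}|w-\eta|\le H(\theta):=\big||g_\xi(\theta)|-\varepsilon\big|+c\varepsilon\ell.$$

Hence $\int_\Theta H^2\le c\varepsilon^2\ell^2$. As $\ell_1$ is a fixed constant, (20) holds again, with $E\le E'\le1$.

*Step 4: The noise.* Cut the rounds into intervals $I_j=[t_j,t_{j+1})$ of lengths between $1$ and $2$, and put

$$\rho_j=\sup_{t\in I_j}\Big|\int_{t_j}^t(w-b\eta)\Big|.$$

Since $\eta$ is bounded and Lipschitz, a complete alternation cycle contributes at most $c\tau_c^2$ to this integral, and an incomplete one at most $c\tau_c$. The sum of $\rho_j^2$ over one round is therefore at most $c\ell E+2H^2$.

For $\tilde v=v_\theta-v_\theta^0$, integration by parts in (16) gives

$$|\tilde v(t)|\le e^{-(t-t_j)}|\tilde v(t_j)|+2\rho_j,\qquad t\in I_j.$$

Young's inequality for sequences gives $\sum_j\sup_{I_j}|\tilde v|^2\le c\sum_j\rho_j^2$. Consequently

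$$\|\tilde v\|_*^2\le S(\theta):=c\sum_{\rm rounds}\big(\ell E+H(\theta)^2\big),\qquad\int_\Theta S\le c\sum_{\rm rounds}\ell E'.\tag{21}$$

The same estimate shows that $v_\theta(t)\to0$ whenever $S(\theta)<\infty$.

*Step 5: Repetition.* Group the rounds into stages $k=1,2,\dots$. In stage $k$, use $\ell=2^{-k}\ell_0$, where $\ell_0\le\ell_1$, and a fixed $P$. End the stage as soon as its values of $E'$ sum to at least $1$. Their sum is then at most $2$. The stage has at most $\lceil1/E\rceil$ rounds, so by (14) it lasts at most $e^{c'_\ell\psi(P)}$, for some $c'_\ell$.

It remains to choose $P$. Condition (13) implies $\liminf\psi(N(t)+2)/\log t=0$. If the stage starts at $t_s$, choose $t_*$ with

$$c'_\ell\,\psi(N(t_*)+2)\le\tfrac12\log t_*,\qquad t_s+\sqrt{t_*}\le t_*,$$

and put $P=N(t_*)+2$. The stage ends by $t_*$, so $P\ge N(t)+2$ throughout it.

Every stage contributes at least $1$ to $\int\bar e^2$, for every $\theta$. By (21), $\int_\Theta S\le c\ell_0$. A small $\ell_0$ completes the proof. ∎

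### C. Proof of Theorem 2

*(a)* Let $\Theta_R$ be the set of $\theta$ for which all experiments with $\|v\|_*\le1$ have $|(z,\bar y)|\le R$ and $e\in L_2$. Robust tracking for $\theta$ implies $\theta\in\Theta_R$ for some integer $R$.

Apply Lemma 4 to the trivial record $t_0=0$, $\bar y(0)=0$. Suppose that $\theta\in\Theta_R$ and $S(\theta)\le1$. Under the constructed signals, the original loop stays in the ball of radius $R$, so by uniqueness it coincides with the truncated loop. Then $e=\bar e-v_\theta\notin L_2$, a contradiction. Thus $\Theta_R\subset\{S>1\}$, a set of measure at most $\delta_0$. Since $\delta_0$ is arbitrary, every $\Theta_R$ is null.

*(b)* Suppose that, for every $\theta$ in some closed box with nonempty interior, all experiments with $\|v\|_*\le\delta$ are bounded and have $e\in L_2$. We construct records of increasing length, together with nested boxes on which $\|v_\theta^0\|_*<\delta$. Start with the trivial record and the given box.

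Given a record and its box, take any $R$ exceeding $|(z,\bar y)|$ on the record. For small $\delta_0$, Lemma 4 gives an interior point $\theta$ of the box with $S(\theta)<\infty$ and $\|v_\theta\|_*<\delta$. Under these signals the original loop has $e\in L_2$ and the truncated loop does not. The original loop must therefore leave the ball of radius $R$.

Stop that experiment at the end of a sufficiently late round. Since $v_\theta(t)\to0$, the new record has $\|v^0_\theta\|_*<\delta$. By continuity, this also holds on a smaller closed box around $\theta$.

Repeat with $R\to\infty$ and record lengths tending to infinity. For a point common to all the boxes, the union of the records is an experiment with $\|v\|_*\le\delta$ and an unbounded state. This is a contradiction. ∎

## V. ILLUSTRATIVE EXAMPLE

For the plant (1) with $\theta$ known, the one-state controller $\dot{\hat\eta}=-(4+\theta)\hat\eta+u$, $u=r\mp\hat\eta$ tracks robustly. The results above show how the required order changes with the available information.

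| Parameter | Measurement | Switching | Order for robust tracking |
|---|---|---|---|
| known | output | arbitrary | one state suffices |
| unknown | full state | arbitrary | finite (Remark 2) |
| unknown | output | known rate bound | finite (Theorem 1(b)) |
| unknown | output | arbitrary | grows like $\log t$ (Theorems 1(a) and 2) |

In the last row, every successful finite-bandwidth controller has $\liminf N(t)/\log t>0$, and the design (7) attains $N(t)=O(\log t)$.

For $q\ge2$, the two bounds have the same exponent but differ by a factor $(\log\log t)^q$. Theorem 2 concerns error energy in the presence of noise. It does not rule out finite-order controllers that achieve only $e\to0$, or that assume exact measurements.
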